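# MERGING TWO QUASIMONOTONE MAPPINGS INTO ONE: DEBREU–KOOPMANS THEOREMS WITH VARIABLE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A split equality variational inequality problem involves two mappings $T$ and $S$, and the product $(Tx,Sy)$ of quasimonotone mappings need not be quasimonotone. We ask whether nonnegative weights, never both zero, can make $(\lambda(x,y)Tx,\mu(x,y)Sy)$ quasimonotone. For hemicontinuous pseudomonotone mappings on convex subsets of Banach spaces, we determine exactly which positive values such weights can take at a given point. For nontrivial hemicontinuous mappings, suppose that some weights with $\mu/\lambda$ bounded away from $0$ and $\infty$ succeed. We show that weights of the form $\lambda(x),\mu(y)$ then succeed too, and that one of the mappings becomes monotone after multiplication by a positive function, for which we give a sharp bound. On Euclidean balls of dimension at least three, an open dense set of pairs of continuous, nowhere vanishing pseudomonotone mappings admits no positive weights, continuous or not. We end with applications and an explicit example.

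2020 *Mathematics Subject Classification.* 47H05, 47J20, 49J40, 26B25.

*Key words and phrases.* Quasimonotone mapping, split equality, variational inequality, Debreu–Koopmans theorem, monotonicity index.

## 1. Introduction

Let $C$ be a convex subset of a real Banach space $\mathbb E$. We call $T:C\to\mathbb E^*$

1. *monotone* if $\langle Tx'-Tx,x'-x\rangle\ge0$;
2. *pseudomonotone* if $\langle Tx,x'-x\rangle\ge0$ implies $\langle Tx',x'-x\rangle\ge0$;
3. *quasimonotone* if $\langle Tx,x'-x\rangle>0$ implies $\langle Tx',x'-x\rangle\ge0$;
4. *hemicontinuous* if $t\mapsto\langle T(x+t(x'-x)),x'-x\rangle$ is continuous on $[0,1]$,

in each case for all $x,x'\in C$. We write $VI(C,T)$ for the set of $x\in C$ such that $\langle Tx,x'-x\rangle\ge0$ for all $x'\in C$.

Mapharing, Zegeye and Boikanyo [13] studied the split equality problem
$$\text{find } x\in VI(C,T)\text{ and } y\in VI(D,S)\text{ with } Ax=By, \tag{1.1}$$
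where $T,S$ are quasimonotone on spaces $\mathbb E_1,\mathbb E_2$ and $A,B$ are bounded linear mappings into a space $\mathbb E_3$. Their algorithms keep $T$ and $S$ apart, with a line search and a half-space for each. Monotone mappings can instead be merged into the single monotone mapping $(Tx,Sy)$ on the product space.

This device is known to fail in the quasimonotone class. Debreu and Koopmans [5] proved that if $f(x)+g(y)$ is quasiconvex on a product of open convex sets and neither term is constant, then one term is convex; see also Crouzeix and Lindberg [4]. Crouzeix and Hassouni [2, 3] obtained the operator version, which is the closest earlier work. Apart from degenerate factors, a quasimonotone product has at most one nonmonotone factor, and monotonicity indices decide whether a product is quasimonotone. Constant block weights appear in Konnov's relative monotonicity [11]. Recently, Lara [12] and Khanh and Lara [10] treated separable sums and products by passing to star-shaped versions of the properties.

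However, a variational inequality does not change when its mapping is multiplied by a positive *function*. Hence the natural candidates for a merged mapping are
$$F(x,y)=\big(\lambda(x,y)\,Tx,\ \mu(x,y)\,Sy\big). \tag{1.2}$$
With positive weights, these are exactly the mappings that reproduce both variational inequalities on all feasible sets (Lemma 2.3). The extra freedom is real. If $T=\nabla f$ and $S=\nabla g$ with $f,g$ quasiconvex, take $(\lambda,\mu)=(1,0)$ where $f(x)\ge g(y)$ and $(0,1)$ elsewhere. Then $F$ is normal to the sublevel sets of $\max\{f(x),g(y)\}$, so it is quasimonotone. This leads to two questions.

1. *Can two quasimonotone mappings always be merged as in (1.2) without discarding one of them?*
2. *What remains of the Debreu–Koopmans theorem when the weights depend on both variables?*

We show that both questions are governed by polygonal paths along which a mapping points forward. For hemicontinuous pseudomonotone mappings, an inequality between closed paths characterizes the positive values that the weights can take at a point (Theorem 3.3). It can force one weight to vanish throughout a region (Theorem 3.4). It also excludes positive weights for an open dense set of pairs of continuous, nowhere vanishing pseudomonotone mappings on Euclidean balls of dimension at least three (Theorem 3.10). Thus the answer to the first question is negative.

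Theorem 3.6 answers the second question for nontrivial hemicontinuous mappings when $\mu/\lambda$ is bounded away from $0$ and $\infty$. For constant weights it returns the conclusion of [2] that one factor is monotone. None of these theorems requires the weights to be continuous or even measurable.

Section 2 contains the tools and Section 3 the main results. Section 4 applies them to (1.1) and to common solutions. Section 5 gives a numerical example, and Section 6 concludes.

## 2. Preliminaries

By contraposition, $T$ is pseudomonotone if and only if
$$\langle Tx,x'-x\rangle>0\ \Longrightarrow\ \langle Tx',x'-x\rangle>0. \tag{2.1}$$
The following standard fact shows that the assumption $T\neq0$ on $C$, made in [13, Theorem 3.14], leads to this class.

**Lemma 2.1** (cf. [7]). *If $T$ is continuous and quasimonotone on $\mathbb E$ and has no zero in $C$, then $T$ is pseudomonotone on $C$.*

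*Proof.* Let $x,x'\in C$ and $\langle Tx,x'-x\rangle>0$. For all $u$ near $x$ we have $\langle Tu,x'-u\rangle>0$, hence $\langle Tx',x'-u\rangle\ge0$. Since $Tx'\ne0$, the last inequality is strict at $u=x$. ∎

**Lemma 2.2** ([6, Chapter 2]). *If $C\subset\mathbb R^n$ is nonempty, compact and convex and $T$ is continuous and pseudomonotone on $C$, then $VI(C,T)$ is nonempty and convex.*

**Lemma 2.3.** *Let $T$, $S$ and $F=(F_1,F_2)$ be defined on $\mathbb E_1$, $\mathbb E_2$ and $\mathbb E_1\times\mathbb E_2$. Then $VI(C\times D,F)=VI(C,T)\times VI(D,S)$ for all closed convex $C,D$ if and only if $F$ has the form (1.2) with $\lambda,\mu>0$.*

*Proof.* Sufficiency is immediate. For necessity, the choice $C=[x,x+v]$, $D=\{y\}$ shows that $\langle F_1(x,y),v\rangle\ge0$ if and only if $\langle Tx,v\rangle\ge0$. So $F_1(x,y)$ is a positive multiple of $Tx$. The argument for $F_2$ is the same. ∎

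**Definition 2.4.** Let $T$ be hemicontinuous. A *$T$-path* is a continuous piecewise affine map $\xi:[0,1]\to C$ such that
$$p_\xi(t)=\langle T\xi(t),\dot\xi(t)\rangle$$
is positive on $[0,1]$ and its two one-sided values agree at every corner. Thus $p_\xi$ is continuous. Put
$$a(\xi)=p_\xi(0),\qquad b(\xi)=p_\xi(1),\qquad G(\xi)=\frac{b(\xi)}{a(\xi)},\qquad i(\xi)=\frac1{a(\xi)}-\frac1{b(\xi)}.$$
We call $G(\xi)$ the *gain* and $i(\xi)$ the *index* of $\xi$. An affine $T$-path is a *$T$-segment*. A $T$-path from $x$ to $x$ is a *$T$-loop at $x$*. A loop is *contracting* if $G(\xi)<1$, that is, if $i(\xi)<0$.

A $T$-segment from $x$ to $x'$ has $a=\langle Tx,x'-x\rangle$ and $b=\langle Tx',x'-x\rangle$. If $T$ is pseudomonotone, then by (2.1) every segment with $\langle Tx,x'-x\rangle>0$ is a $T$-segment.

The restriction of $\xi$ to $[s,t]$, reparametrized affinely, is a $T$-path with
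$$a=(t-s)p_\xi(s),\qquad b=(t-s)p_\xi(t). \tag{2.2}$$
Conversely, suppose that $\xi_2$ starts where $\xi_1$ ends. Run $\xi_1$ on $[0,\theta]$ and $\xi_2$ on $[\theta,1]$, where $\theta=b_1/(b_1+a_2)$. This *concatenation* is a $T$-path with
$$a=a_1+a_2/G_1,\qquad b=b_2+G_2b_1,\qquad G=G_1G_2. \tag{2.3}$$
For $c\in\mathbb R$, define the increasing affine function
$$\Phi^c_\xi(u)=G(\xi)\,\big(u-c\,a(\xi)\big),\qquad u\in\mathbb R.$$
By (2.3), concatenation of paths corresponds to composition of these functions.

Write $x\preceq x'$ if $x=x'$ or some $T$-path leads from $x$ to $x'$. The *class* of $x_0$ is the set $\{x:x_0\preceq x\preceq x_0\}$.

**Definition 2.5.** A *$c$-potential* for $T$ on $C_0\subset C$ is a function $h:C_0\to[0,\infty)$ such that $h(x')\le\Phi_\xi^c(h(x))$, that is,
$$\frac{h(x)}{a(\xi)}-\frac{h(x')}{b(\xi)}\ge c, \tag{2.4}$$
for every $T$-segment $\xi$ from $x\in C_0$ to $x'\in C_0$. For a pseudomonotone mapping $U$, put
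$$\operatorname{ind}U=\inf\Big\{\frac1{\langle Ux,x'-x\rangle}-\frac1{\langle Ux',x'-x\rangle}\ :\ \langle Ux,x'-x\rangle>0\Big\}.$$

This is a two-point form of the indices in [2, 4, 5]. The mapping $U$ is monotone exactly when $\operatorname{ind}U\ge0$, and $\operatorname{ind}(\varepsilon U)=\varepsilon^{-1}\operatorname{ind}U$ for $\varepsilon>0$. For pseudomonotone $T$, a positive function $h$ is a $c$-potential on $C$ exactly when $\operatorname{ind}(T/h)\ge c$.

We shall build potentials as infima over paths, following Rockafellar's construction [15]. Rescaling a single mapping into a monotone one was studied for finite data by John [8]. It is the operator analogue of the concavifiability problem [9].

## 3. Main results

We use the following conditions.

- $(A_1)$ $C$ and $D$ are nonempty convex subsets of real Banach spaces $\mathbb E_1$ and $\mathbb E_2$.
- $(A_2)$ $T:C\to\mathbb E_1^*$ and $S:D\to\mathbb E_2^*$ are hemicontinuous.
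- $(A_3)$ $T$ and $S$ are *nontrivial*: $\langle Tx,x'-x\rangle\ne0$ for some $x,x'\in C$, and likewise for $S$.

Under $(A_2)$, condition $(A_3)$ says that there exist a $T$-segment and an $S$-segment.

A *weighting* is any pair of functions $\lambda,\mu:C\times D\to[0,\infty)$ with $\lambda+\mu>0$. Its *ratio* is $r=\mu/\lambda\in[0,\infty]$. It is

- *admissible* if the mapping (1.2) is quasimonotone on $C\times D$;
- *positive* if $\lambda,\mu>0$ everywhere;
- *balanced* if $0<\inf r\le\sup r<\infty$.

The key observation is that quasimonotonicity, a condition on segments, extends to paths.

**Lemma 3.1.** *Assume $(A_1)$–$(A_2)$. For a $T$-path $\xi$ from $x$ to $x'$ and an $S$-path $\eta$ from $y'$ to $y$, consider the implication*
$$r(x,y)<\frac{a(\xi)}{b(\eta)}\ \Longrightarrow\ r(x',y')\le\frac{b(\xi)}{a(\eta)}. \tag{3.1}$$

*(a) An admissible weighting satisfies (3.1) for all such paths.*

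*(b) If $T,S$ are pseudomonotone and a weighting satisfies (3.1) for all such segments, then it is admissible.*

*Proof.* Put $z=(x,y)$ and $z'=(x',y')$. For segments,
$$\langle Fz,z'-z\rangle=\lambda(z)a(\xi)-\mu(z)b(\eta),\qquad \langle Fz',z'-z\rangle=\lambda(z')b(\xi)-\mu(z')a(\eta).$$
So in this case (3.1) is precisely the quasimonotonicity condition for $z,z'$.

(a) Suppose the premise of (3.1) holds. Take $\varepsilon\in(0,1)$ so small that $r(x,y)<(1-\varepsilon)a(\xi)/b(\eta)$, and put $\psi(t)=t-\varepsilon t(1-t)$. Choose $0=t_0<\dots<t_N=1$ such that $\xi$ is affine on each $[\psi(t_{j-1}),\psi(t_j)]$ and $\eta$ is affine on each $[1-t_j,1-t_{j-1}]$. Since $\psi$ is strictly convex, the slopes
$$\theta_j=\frac{\psi(t_j)-\psi(t_{j-1})}{t_j-t_{j-1}}$$
satisfy $1-\varepsilon<\theta_1<\dots<\theta_N<1+\varepsilon$. Put
$$r_j=r\big(\xi(\psi(t_j)),\eta(1-t_j)\big),\qquad q_j=\frac{p_\xi(\psi(t_j))}{p_\eta(1-t_j)}>0.$$
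By (2.2) and the case of segments, $r_{j-1}<\theta_jq_{j-1}$ implies $r_j\le\theta_jq_j$, and hence $r_j<\theta_{j+1}q_j$ if $j<N$. Since $r_0<\theta_1q_0$, induction gives $r_N\le(1+\varepsilon)q_N$. Letting $\varepsilon\to0$ proves (3.1).

(b) Suppose that $\langle Fz,z'-z\rangle>0>\langle Fz',z'-z\rangle$. Then one of $\langle Tx,x'-x\rangle$, $\langle Sy,y'-y\rangle$ is positive, and one of $\langle Tx',x'-x\rangle$, $\langle Sy',y'-y\rangle$ is negative. By (2.1), these two terms belong to different mappings. After interchanging $z$ and $z'$ if necessary, we have $\langle Tx,x'-x\rangle>0$ and $\langle Sy',y-y'\rangle>0$. We obtain a $T$-segment and an $S$-segment that violate (3.1). ∎

**Lemma 3.2.** *Let $h>0$ be a $c$-potential for $T$ on $C_0$, and let $k$ be a $(-c)$-potential for $S$ on $D_0$. Then the weights $\lambda=k(y)$, $\mu=h(x)$ satisfy (3.1) for segments with ends in $C_0$ and $D_0$.*

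*Proof.* Adding the two inequalities (2.4) gives
$$\frac{k(y')}{a(\eta)}-\frac{h(x')}{b(\xi)}\ \ge\ \frac{k(y)}{b(\eta)}-\frac{h(x)}{a(\xi)}.$$
The premise of (3.1) says that the right side is positive. Its conclusion says that the left side is nonnegative. ∎

**Theorem 3.3.** *Assume $(A_1)$–$(A_2)$. Let $(x_0,y_0)\in C\times D$ and $\lambda_0,\mu_0>0$.*

*(a) If an admissible weighting takes the value $(\lambda_0,\mu_0)$ at $(x_0,y_0)$, then*
$$\frac{i(\xi)}{\lambda_0}+\frac{i(\eta)}{\mu_0}\ge0\quad\text{for every $T$-loop $\xi$ at $x_0$ and every $S$-loop $\eta$ at $y_0$.} \tag{3.2}$$

*(b) Conversely, if $T,S$ are pseudomonotone and (3.2) holds, then some admissible weighting takes the value $(\lambda_0,\mu_0)$ at $(x_0,y_0)$.*

*Proof.* Replacing $T,S$ by $\lambda_0T,\mu_0S$, we may assume that $\lambda_0=\mu_0=1$.

(a) Suppose that $i(\xi)+i(\eta)<0$. By symmetry we may assume that $i(\eta)<0$. Let $\xi^n$ denote the loop $\xi$ repeated $n$ times. By (2.3),
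$$a(\xi^n)=a(\xi)\sum_{j=0}^{n-1}G(\xi)^{-j},\qquad i(\xi^n)=i(\xi),\qquad \lim_{n\to\infty}\frac1{a(\xi^n)}=\max\{i(\xi),0\},$$
and the same holds for $\eta$. Fix $n$ with $1/a(\xi^n)<-i(\eta)$. For every $m$,
$$\frac1{b(\eta^m)}=\frac1{a(\eta^m)}-i(\eta)>\frac1{a(\xi^n)}.$$
Thus $r(x_0,y_0)=1<a(\xi^n)/b(\eta^m)$, and Lemma 3.1(a) gives $1\le b(\xi^n)/a(\eta^m)$. This is impossible, because $a(\eta^m)\to\infty$.

(b) Let $C_0$ and $D_0$ be the classes of $x_0$ and $y_0$. We first define weights on $C_0\times D_0$ which satisfy (3.1) for segments with ends in these classes.

If there is no loop at $x_0$ or no loop at $y_0$, then one class is a singleton. There is nothing to check, and we take $\lambda=\mu=1$.

Otherwise, (3.2) provides $c\in\mathbb R$ such that $i(\xi)\ge c$ and $i(\eta)\ge-c$ for all loops at $x_0$ and $y_0$. By symmetry we may assume that $c\ge0$. For $x\in C_0$ put
$$h(x)=\inf\{\Phi^c_\xi(1):\ \xi\text{ is a $T$-path from $x_0$ to $x$}\},$$
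where the number $1$ is included in the infimum when $x=x_0$. Since $i(\xi)\ge c$ is equivalent to $\Phi_\xi^c(1)\ge1$, we have $h(x_0)=1$. Concatenation gives $h(x')\le\Phi^c_\xi(h(x))$ for every $T$-path $\xi$ from $x\in C_0$ to $x'\in C_0$. Taking $x'=x_0$ shows that $h(x)\ge1/G(\xi)>0$. So $h$ is a positive $c$-potential.

Define $k$ on $D_0$ in the same way from $S$ and $-c$. Then $k(y_0)=1$, and $k\ge0$ because $\Phi_\eta^{-c}(1)>0$. So $k$ is a $(-c)$-potential, and Lemma 3.2 supplies the weights.

Now let $Z=\{(x,y):x_0\preceq x,\ y\preceq y_0\}$. Extend the weighting by $r=\infty$ outside $Z$ and $r=0$ on $Z\setminus(C_0\times D_0)$. Suppose that the premise of (3.1) holds for two segments. Then $(x,y)\in Z$, hence $(x',y')\in Z$. If $(x',y')\notin C_0\times D_0$, then $r(x',y')=0$. If $(x',y')\in C_0\times D_0$, then also $(x,y)\in C_0\times D_0$, and (3.1) holds by construction. Lemma 3.1(b) completes the proof. ∎

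**Theorem 3.4.** *Assume $(A_1)$–$(A_2)$. Suppose that there are a contracting $T$-loop at $x_0$ and a contracting $S$-loop at $y_0$, and let $C_0,D_0$ be the classes of these points. Then for every admissible weighting, either $\lambda\equiv0$ or $\mu\equiv0$ on $C_0\times D_0$.*

*Proof.* From any $x\in C_0$ we can go to $x_0$, run many times round the contracting loop, and return. Since gains multiply, there is a contracting loop at $x$. The same holds in $D_0$. By Theorem 3.3(a), $r$ takes only the values $0$ and $\infty$ on $C_0\times D_0$.

Suppose that $r(x,y)=0$ at one point of this set, and let $(x',y')$ be any other. There are paths from $x$ to $x'$ and from $y'$ to $y$. Hence (3.1) gives $r(x',y')<\infty$, and so $r(x',y')=0$. ∎

Theorem 3.4 resembles Arrow's dictatorship theorem [1] and its versions for one fixed profile [14]. Here quasimonotonicity of the merged mapping takes the place of transitivity of the social ordering.

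We turn to balanced weightings, for which paths that are not closed also matter. For $c\in\mathbb R$ put
$$h_c(x)=\min\big\{1,\ \inf\{\Phi_\xi^c(1):\xi\text{ is a $T$-path ending at }x\}\big\}.$$
By concatenation, $h_c$ is a $c$-potential on $C$ whenever it is nonnegative.

**Lemma 3.5.** *Assume $(A_1)$–$(A_2)$, and let an admissible weighting satisfy $0<\alpha\le r<\beta\alpha$. Let $\eta$ be an $S$-path, and put*
$$\Gamma=\max_t\frac{p_\eta(1)}{p_\eta(t)},\qquad \ell=\beta\alpha\,b(\eta).$$
*If $1-c\ell\ge\beta G(\eta)$, then $h_c\ge\min\{1,1-c\ell\}/(\beta\Gamma)$ on $C$.*

*Proof.* Denote the claimed bound by $m$, and note that $0<m<1$. First let $\xi$ be a $T$-path with $a(\xi)\le\ell$. Let $\tilde\eta$ be the restriction of $\eta$ to $[1-a(\xi)/\ell,1]$. By (2.2), $a(\xi)/b(\tilde\eta)=\beta\alpha$, so the premise of (3.1) holds. Therefore
$$\alpha\le\frac{b(\xi)}{a(\tilde\eta)}=\beta\alpha\,G(\xi)G(\tilde\eta),\qquad\text{and so}\qquad \Phi^c_\xi(1)\ge\frac{1-c\,a(\xi)}{\beta G(\tilde\eta)}\ge m.$$
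If $a(\xi)=\ell$, then $\tilde\eta=\eta$ and we obtain $\Phi^c_\xi(1)\ge1$.

Now cut an arbitrary $T$-path $\xi$ at the points $t_0=0$, $t_{j+1}=\min\{1,t_j+\ell/p_\xi(t_j)\}$. There are finitely many pieces, since $p_\xi$ is bounded. The last piece has $a\le\ell$, and all the others have $a=\ell$. Composing their increasing functions $\Phi^c$ gives $\Phi_\xi^c(1)\ge m$. ∎

By a *scaling* we mean a function with values in a compact subinterval of $(0,\infty)$.

**Theorem 3.6.** *Assume $(A_1)$–$(A_3)$. The following are equivalent.*

*(i) There is a balanced admissible weighting.*

*(ii) There are scalings $\rho$ on $C$ and $\sigma$ on $D$ such that $(\rho(x)Tx,\sigma(y)Sy)$ is quasimonotone.*

*(iii) $T$ and $S$ are pseudomonotone, and there are scalings $\rho,\sigma$ such that either $\rho T$ and $\sigma S$ are both monotone, or one has positive index and the other has index greater than $-\infty$.*

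*Moreover, if the weighting in (i) has $\sup r/\inf r=\omega$, then one of $T,S$ becomes monotone after multiplication by a function with values in $[1,\omega]$.*

*Proof.* Clearly (ii) implies (i).

(iii)⇒(ii). After multiplying one scaling by a small constant if necessary, we have $\operatorname{ind}(\rho T)\ge c$ and $\operatorname{ind}(\sigma S)\ge-c$ for some $c$. By Lemmas 3.2 and 3.1(b), the weighting $(1/\sigma(y),1/\rho(x))$ is admissible. It has the same ratio as $(\rho(x),\sigma(y))$.

(i)⇒(iii). Let $\langle Tx,x'-x\rangle>0$. Take an $S$-segment from $y'$ to $y$, and shorten it, keeping $y$ fixed, until
$$\langle Tx,x'-x\rangle>r(x,y)\langle Sy,y-y'\rangle.$$
Quasimonotonicity of $F$ gives $\langle Tx',x'-x\rangle\ge r(x',y')\langle Sy',y-y'\rangle>0$. So $T$ is pseudomonotone, and likewise $S$.

Suppose first that all $T$-paths and all $S$-paths have gain at least $1/\omega$. Then $1/\omega\le h_0\le1$, so $T/h_0$ is monotone. The same applies to $S$. This gives (iii) and the last assertion.

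Otherwise, by symmetry, some $S$-path $\eta$ has $G(\eta)<1/\omega$. Restrict $\eta$ to $[0,t^*]$, where $t^*>0$ minimizes $p_\eta$. The gain does not increase, and now $\Gamma=1$. Apply Lemma 3.5 with $\alpha=\inf r$ and any $\beta\in(\omega,1/G(\eta))$.

- For $c=0$ it gives $h_0\ge1/\beta$. Letting $\beta\downarrow\omega$ yields $h_0\ge1/\omega$, which proves the last assertion.
- For small $c>0$ it shows that $\rho=1/h_c$ is a scaling with $\operatorname{ind}(\rho T)\ge c>0$.

Finally, apply Lemma 3.5 with $T$ and $S$ interchanged, using any $T$-segment and a sufficiently negative $c$. This gives a scaling $\sigma$ with $\operatorname{ind}(\sigma S)>-\infty$. ∎

**Corollary 3.7.** *Assume $(A_1)$–$(A_2)$, and suppose that there is a continuous positive admissible weighting. Then one of $T,S$ has the following property: on each compact convex subset of its domain, it becomes monotone after multiplication by a scaling.*

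*Proof.* Suppose that the property fails for $T$ on $C'$ and for $S$ on $D'$. Both restrictions are then nontrivial, and the weighting is balanced on the compact set $C'\times D'$. This contradicts Theorem 3.6. ∎

**Remark 3.8.** The bound $\omega$ in Theorem 3.6 is sharp. Let $Tx=Sx=1/x$ on $[1,M]$, so that both indices equal $-1$. If $\rho T$ is monotone, then $\rho(M)/\rho(1)\ge M$. On the other hand, for $\delta>0$ and small $\varepsilon>0$, the mapping $\varepsilon x^{\delta}$ has index at least $1$. Hence $\lambda=\varepsilon x^{1+\delta}$, $\mu=1$ is admissible, with $\omega=M^{1+\delta}$.

It remains to show that contracting loops occur, and that they are typical. Let $R(z_1,z_2)=(-z_2,z_1)$, and define on the Euclidean plane
$$Vz=Rz+\varphi(z)z,\qquad \varphi(z)=\frac1{50}+\frac{z_1^2z_2^2}{1+|z|^4}. \tag{3.3}$$

**Lemma 3.9.** *(a) $V$ is Lipschitz continuous and pseudomonotone, and $\operatorname{ind}V\ge-\gamma$ for some $\gamma>0$.*

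*(b) In the disc $|z|\le3$ there is a contracting $V$-loop, and all nonzero points belong to its class.*

*(c) The mapping $\widehat V(z,s)=(\gamma\max\{s,0\}\,Vz,\,-1)$ is continuous, nowhere zero and pseudomonotone on $\mathbb R^3$.*

*Proof.* (a) In polar coordinates,
$$\varphi=\frac1{50}+\frac{|z|^4}{1+|z|^4}\cdot\frac{\sin^22\theta}4 .$$
Hence $0\le\langle\nabla\varphi,z\rangle\le\frac14$ and $|\langle\nabla\varphi,Rz\rangle|\le\frac12$. In particular $\|V'\|$ is bounded by a constant $L$. We have
$$\langle V'(z)v,v\rangle=\varphi|v|^2+\langle\nabla\varphi,v\rangle\langle z,v\rangle .$$
This form is positive definite on a small disc $|z|\le\delta$. For $z\ne0$, the orthogonal complement of $Vz$ is spanned by $w=z-\varphi Rz$, and
$$\langle V'(z)w,w\rangle\ge\varphi|w|^2-\tfrac12\varphi|z|^2\ge|w|^2/100.$$
So for $v\ne0$ the function $f(t)=\langle V(z+tv),v\rangle$ has positive derivative at each of its zeros. This proves pseudomonotonicity.

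For $|z|\ge\delta$, write $v=w+\tau Vz/|Vz|$ with $w\perp Vz$. Then
$$\langle V'(z)v,v\rangle\ge|w|^2/100-2L|w||\tau|-L\tau^2\ge-(100L^2+L)\tau^2.$$
Since $|Vz|\ge|z|$, we get $f'\ge-\gamma f^2$ on every line, with $\gamma=(100L^2+L)/\delta^2$. Along a $V$-segment this means $(1/f)'\le\gamma$, so $\operatorname{ind}V\ge-\gamma$.

(b) We have $V(3,0)=(0.06,3)$, $V(1,1)=(-0.78,1.22)$ and $V(0,3)=(-3,0.06)$. The segment from $(3,0)$ to $(1,1)$ has $(a,b)=(2.88,2.78)$. The segment from $(1,1)$ to $(0,3)$ has $(a,b)=(3.22,3.12)$. Since $V$ commutes with $R$, these segments and their rotations form an octagonal loop with gain
$$G_*=\Big(\frac{2.78\cdot3.12}{2.88\cdot3.22}\Big)^4=\Big(\frac{8.6736}{9.2736}\Big)^4<1. \tag{3.4}$$

Any two nonzero points of the disc are joined by a curve on which $\log|z|$ and $\theta$ are affine and $\dot\theta$ is as large as we please. For large $\dot\theta$,
$$\langle Vz,\dot z\rangle=|z|^2\Big(\dot\theta+\varphi\,\frac{d}{dt}\log|z|\Big)>0.$$
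The edges of a sufficiently fine inscribed polygon are therefore $V$-segments.

(c) This is (1.2) for $V$ and the constant mapping $-1$ on $\mathbb R$, with $\lambda=\gamma\max\{s,0\}$ and $\mu=1$. A segment from $s'$ to $s$ for the constant mapping has $a=b=d:=s'-s>0$. The premise of (3.1) says that $s>0$ and $\gamma s/d>1/a(\xi)$. Then
$$\gamma s'/d>1/a(\xi)+\gamma\ge1/b(\xi),$$
which gives the conclusion of (3.1). Now apply Lemmas 3.1(b) and 2.1. ∎

For a closed Euclidean ball $C\subset\mathbb R^n$, let $\mathcal P(C)$ be the set of continuous, nowhere vanishing pseudomonotone mappings $C\to\mathbb R^n$, with the uniform metric.

**Theorem 3.10.** *If $n\ge3$, the mappings that have a contracting loop form an open dense subset of $\mathcal P(C)$. Consequently, for closed Euclidean balls $C,D$ of dimension at least three, an open dense set of pairs $(T,S)\in\mathcal P(C)\times\mathcal P(D)$ has no positive admissible weighting.*

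*Proof.* The second assertion follows from the first and Theorem 3.4. Within $\mathcal P(C)$, a given closed polygon carries a contracting loop exactly when finitely many strict inequalities hold between the values of $T$ at its vertices. This proves openness.

For density, let $C$ be the unit ball and let $T\in\mathcal P(C)$. Replacing $Tx$ by $T(\theta x)$ with $\theta<1$ close to $1$, we may assume that $T$ is continuous, nowhere zero and pseudomonotone on a larger ball. Take $x^*\in VI(C,T)$ and put $e=Tx^*/|Tx^*|$. Then $x^*=-e$. For small $\varepsilon>0$ put
$$s(x)=\varepsilon-\langle e,x+e\rangle .$$
On the cap $\{x\in C:s(x)\ge0\}$ we have $|x+e|^2\le2\langle e,x+e\rangle\le2\varepsilon$.

*Step 1: making the direction constant on the base of the cap.* We use the operator analogue of adding a fixed convex set to all sublevel sets of a function. Let
$$Q=\{q:\langle e,q\rangle=\varepsilon,\ |q|\le\sqrt{2\varepsilon}\}+\{q:|q+\varepsilon e|\le\varepsilon\}.$$
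This convex body has a unique supporting hyperplane at each boundary point. The first summand is the face of $Q$ on which $\langle e,\cdot\rangle$ is largest. For $x\in C$ choose $u\in VI(x-Q,T)$ and put $\nu(x)=Tu/|Tu|$.

The choice of $u$ does not matter. Indeed, if $u_1,u_2$ are solutions, then so is their midpoint $u$, by Lemma 2.2. Thus $Tu$ is an inner normal of $x-Q$ at $u$, hence also at $u_1$ and $u_2$. So $Tu_1$ and $Tu_2$ are positive multiples of $Tu$.

By this uniqueness and compactness, $\nu$ is continuous. Moreover, $\nu\to T/|T|$ uniformly on $C$ as $\varepsilon\to0$. The point $q=x-u$ maximizes $\langle\nu(x),\cdot\rangle$ on $Q$. Hence, for another point $x'=u'+q'$,
$$\langle\nu(x),x'-x\rangle\le\langle\nu(x),u'-u\rangle,\qquad \langle\nu(x'),x'-x\rangle\ge\langle\nu(x'),u'-u\rangle .$$
So $\nu$ inherits pseudomonotonicity from $T$. If $x\in C$ and $s(x)=0$, then $x+e$ lies in the face described above. In that case $u=-e$ is a solution, and $\nu(x)=e$.

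*Step 2: inserting a loop in the cap.* Since $n\ge3$, there is a $2\times n$ matrix $P$ with orthonormal rows and $Pe=0$. Put $\kappa=\sqrt\varepsilon/5$ and
$$Ux=\begin{cases}\nu(x),& s(x)\le0,\\ e+\gamma\kappa^{-1}s(x)\,P^*V(Px/\kappa),& s(x)\ge0.\end{cases}$$
This mapping is continuous and nowhere zero. On the cap it is the pullback of $\widehat V$ by the affine map $x\mapsto(Px/\kappa,s(x))$. So it is pseudomonotone on each of the two closed parts.

Let $s(x)<0<s(x')$, and let $\bar x$ be the point of $[x,x']$ with $s(\bar x)=0$. Then $\langle U\bar x,x-\bar x\rangle=\langle e,x-\bar x\rangle>0$, so $\langle Ux,x-x'\rangle>0$. Hence (2.1) holds for this pair in both orders, and $U\in\mathcal P(C)$.

On the cap we have $|Px/\kappa|<8$ and $s/\kappa\le5\sqrt\varepsilon$, so $U=e+O(\sqrt\varepsilon)$ there. Therefore $|T|\,U\to T$ uniformly as $\varepsilon\to0$.

Finally, for $|z|\le3$ the points $(\varepsilon/2-1)e+\kappa P^*z$ lie in the cap. Along this disc, $U$ acts as a constant positive multiple of $V$, so it has a contracting loop by Lemma 3.9(b). Multiplication by $|T|$ does not change the gain of a loop. ∎

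## 4. Applications

### 4.1. Split equality variational inequality problems

For problem (1.1), one might ask only that $F$ be quasimonotone on the constraint set
$$K=\{(x,y)\in C\times D:Ax=By\}.$$
For each $u\in\mathbb E_3$, this set contains the product $(C\cap A^{-1}u)\times(D\cap B^{-1}u)$. The necessary conditions of Section 3 apply to each such product that is nonempty. The obstruction also persists when $A$ and $B$ are injective, as the next result shows.

**Corollary 4.1.** *Let $C=\mathbb E_1$ and $D=\mathbb E_2$. Suppose that $\dim K\ge4$ and that the projections of $K$ to $\mathbb E_1$ and $\mathbb E_2$ have dimension at least two. Then there are Lipschitz, weak-to-norm continuous, pseudomonotone mappings $T,S$, for which $(0,0)$ solves (1.1), such that no positive weights make (1.2) quasimonotone on $K$.*

*Proof.* Let $X$ and $Y$ be the spaces of functionals on $K$ induced by $\mathbb E_1^*$ and $\mathbb E_2^*$. Each has dimension at least two, and $\dim(X+Y)\ge4$. Choose planes $X_0\subset X$ and $Y_0\subset Y$ with $\dim(X_0+Y_0)$ maximal. If they shared a nonzero vector, we could exchange it, in a basis of one of them, for a vector of $X$ or $Y$ outside $X_0+Y_0$. This would increase the dimension, so $\dim(X_0+Y_0)=4$.

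Thus there are bounded linear maps $P_j:\mathbb E_j\to\mathbb R^2$ such that $(x,y)\mapsto(P_1x,P_2y)$ maps $K$ onto $\mathbb R^2\times\mathbb R^2$. The mappings $T=P_1^*VP_1$ and $S=P_2^*VP_2$ are Lipschitz, weak-to-norm continuous and pseudomonotone, and they vanish at $0$.

Suppose that positive weights made (1.2) quasimonotone on $K$. Composing them with a linear right inverse of the surjection would give a positive admissible weighting for $(V,V)$. This contradicts Lemma 3.9(b) and Theorem 3.4. ∎

### 4.2. Common solutions of variational inequality problems

Taking $A=B=I$ in Corollary 4.1 gives the following.

**Corollary 4.2.** *On every real Banach space of dimension at least four, there are Lipschitz pseudomonotone mappings $T,S$ with a common zero such that $\lambda(x)Tx+\mu(x)Sx$ is not quasimonotone for any positive functions $\lambda,\mu$.*

## 5. Numerical example

**Example 5.1.** Let $\mathbb E_1=\mathbb E_2=\mathbb R^3$ and $\mathbb E_3=\mathbb R$, and take
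$$C=D=\{(z,s):|z|\le3,\ 1\le s\le2\},\qquad T=S=\widehat V,\qquad A(z,s)=B(z,s)=s.$$
By Lemma 3.9(c), the mappings are continuous, quasimonotone and nowhere zero on $\mathbb R^3$. For $x^*=((0,0),2)$ and $x=(z,s)\in C$,
$$\langle Tx,x-x^*\rangle=\gamma s\varphi(z)|z|^2+2-s\ge0.$$
Thus $(x^*,x^*)$ solves the dual (Minty) split equality problem. The data therefore satisfy conditions $(H_1)$–$(H_4)$ of [13] and the nonvanishing assumption of [13, Theorem 3.14].

Suppose that a weighting makes (1.2) quasimonotone on $K$. Fix a level $s$, and let $r$ be the ratio at the point whose two components both equal $((3,0),s)$. Apply (3.1) with $\xi$ and $\eta$ both equal to $n$ turns of the octagon at this level. It says that $r<G_*^{-n}$ implies $r\le G_*^n$, where $G_*=0.76525\ldots$ by (3.4). This excludes the following values.

| Turns $n$ | Excluded ratios (rounded inwards) |
|---|---|
| 1 | $0.77\le r\le1.30$ |
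| 10 | $0.069\le r\le14.5$ |
| 50 | $1.6\cdot10^{-6}\le r\le6.4\cdot10^{5}$ |

By Theorem 3.4, on each level one of the weights vanishes at all points where both planar components are nonzero. If the weights are continuous, that weight vanishes on the whole level. The levels on which $\lambda$ vanishes and those on which $\mu$ vanishes are then disjoint closed sets covering $[1,2]$, so one of these sets is empty. Hence every continuous weighting that makes (1.2) quasimonotone on $K$ discards $T$ everywhere on $K$ or discards $S$ everywhere on $K$.

## 6. Conclusions

For hemicontinuous pseudomonotone mappings, the loop inequality (3.2) decides which positive values an admissible weighting can take at a point. For nontrivial hemicontinuous mappings, a balanced admissible weighting exists only when separate scalings already suffice. For an open dense set of pairs of continuous, nowhere vanishing pseudomonotone mappings on Euclidean balls of dimension at least three, no positive weighting is admissible.

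Thus the two mappings in [13] cannot in general be replaced by one positively weighted quasimonotone mapping. This does not affect product-space methods that need only a Minty solution, since a pair of Minty solutions remains one for every weighting.

Two questions are not settled here. We have not characterized the pairs that have a positive admissible weighting when the ratio is allowed to be unbounded. When quasimonotonicity is required only on $K$, we have obtained obstructions but no characterization.

## References

[1] K. J. Arrow, *Social Choice and Individual Values*, 2nd ed., Wiley, New York, 1963.

[2] J.-P. Crouzeix and A. Hassouni, *Quasimonotonicity of separable operators and monotonicity indices*, SIAM J. Optim. **4** (1994), 649–658.

[3] J.-P. Crouzeix and A. Hassouni, *Generalized monotonicity of a separable product of operators: the multivalued case*, Set-Valued Anal. **3** (1995), 351–373.

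[4] J.-P. Crouzeix and P. O. Lindberg, *Additively decomposed quasiconvex functions*, Math. Programming **35** (1986), 42–57.

[5] G. Debreu and T. C. Koopmans, *Additively decomposed quasiconvex functions*, Math. Programming **24** (1982), 1–38.

[6] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[7] N. Hadjisavvas and S. Schaible, *Quasimonotone variational inequalities in Banach spaces*, J. Optim. Theory Appl. **90** (1996), 95–111.

[8] R. John, *The concave nontransitive consumer*, J. Global Optim. **20** (2001), 297–308.

[9] Y. Kannai, *Concavifiability and constructions of concave utility functions*, J. Math. Econom. **4** (1977), 1–56.

[10] P. Q. Khanh and F. Lara, *On star monotone operators: theory and applications*, arXiv:2611.15151 (2026).

[11] I. V. Konnov, *Relatively monotone variational inequalities over product sets*, Oper. Res. Lett. **28** (2001), 21–26.

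[12] F. Lara, *On Debreu–Koopmans theorem for additively decomposed quasiconvex functions with applications*, arXiv:2603.17088 (2026).

[13] T. M. Mapharing, H. Zegeye and O. A. Boikanyo, *Convergence theorems for solving split equality variational inequality problems involving quasimonotone mappings in Banach spaces*.

[14] R. P. Parks, *An impossibility theorem for fixed preferences: a dictatorial Bergson–Samuelson welfare function*, Rev. Econom. Stud. **43** (1976), 447–450.

[15] R. T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific J. Math. **17** (1966), 497–510.
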